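# A Short Derivation of the Risks of Ferguson's and Dalal's Estimators of a Symmetric Distribution Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a distribution symmetric about a known point, a single orthogonal expansion gives the weighted squared error risks of both Ferguson's and Dalal's estimators under the invariant Dirichlet process prior. The only distributional input is the mean and variance of one beta variable. This gives a short proof of the risk comparison in the 1981 report of Hannum and Hollander, for every finite weight measure for which the Bayes risk is nonzero. The large-sample constant printed in that report is incorrect, and the theorem is proved here with the correct constant.

*AMS subject classifications:* Primary 62G05; Secondary 62C10, 62G35.

*Key words and phrases:* Invariant Dirichlet process; Bayes risk; linear estimator; symmetry.

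## 1. Introduction and Summary

The Dirichlet process of Ferguson (1973) leads to an estimator of a distribution function (df) that mixes a prior guess with the empirical df. Dalal (1979) adapted the prior to distributions invariant under a finite group. For symmetry about a known point, his estimator replaces the empirical df by the symmetrized version studied by Schuster (1973).

Hannum and Hollander (1981), hereafter HH, asked how much is lost by using Ferguson's estimator under Dalal's prior. Their Theorem 4.2 says that the ratio of the two risks exceeds one when data are present, tends to one as the prior mass grows, and has an explicit limit as the sample grows. Their derivation uses Dalal's posterior theorem, two posterior moments, two marginal moments, and algebra modeled on Korwar and Hollander (1976). The details are deferred to Hannum (1979).

Section 4 replaces this derivation with one expansion. The error of either estimator is a sum of $n+1$ orthogonal terms, and in the two sums of squares only one constant changes, from $1$ to $1/2$. The proof uses neither the posterior distribution nor the optimality of Dalal's estimator, and it quotes no earlier risk formula.

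HH's symmetry and support conditions on the weight measure are not needed. The risk formulas hold for every finite weight, and the comparison holds whenever the denominator of the ratio is nonzero. Part (iii) of HH's theorem is false as printed, so it is proved with a corrected constant. Example 4.4 exhibits the discrepancy.

The ingredients are classical. The orthogonal expansion is the standard device of linear Bayes and credibility theory; see Bühlmann (1967) and, for distribution functions, Jewell (1974) and Goldstein (1975). Pooling a tail with its reflection is the idea behind Schuster's estimator. The contribution here is to combine these so that both risks come from the same calculation.

All references to HH concern the technical report. I have not been able to consult Hannum (1979) or the journal version (Hannum and Hollander, 1983), which, as I recall, was followed by a correction. No priority is therefore claimed for the corrected formulas.

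Section 2 gives the definitions. Section 3 introduces the estimators and, for completeness, proves that Dalal's is Bayes. Section 4 uses only the definitions and (2.1).

## 2. Preliminaries on the $\mathcal G$-Invariant Dirichlet Process

Let $\mathcal G$ be a group of $k$ measurable transformations of $\mathbb R^\ell$. Let $\alpha=aP_0$, where $0<a<\infty$ and $P_0$ is a $\mathcal G$-invariant probability measure with df $F_0$.

**DEFINITION 2.1** (Dalal, 1979). A *$\mathcal G$-invariant Dirichlet process with parameter $\alpha$* is a random $\mathcal G$-invariant probability measure $P$ such that, for each partition of $\mathbb R^\ell$ into invariant Borel sets $B_1,\dots,B_m$, the vector $(P(B_j))_j$ is Dirichlet with parameter $(\alpha(B_j))_j$. Coordinates with parameter zero vanish almost surely.

In particular, if $B$ is invariant, then $P(B)$ is a possibly degenerate beta variable, with

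$$
\mathrm E\,P(B)=P_0(B),\qquad \operatorname{Var}P(B)=\frac{P_0(B)\,(1-P_0(B))}{a+1}. \tag{2.1}
$$

Such a process exists. If $Q$ is Ferguson's Dirichlet process with parameter $\alpha$, then $k^{-1}\sum_{g\in\mathcal G}Q(g\,\cdot)$ is invariant and agrees with $Q$ on invariant sets.

**DEFINITION 2.2.** The variables $X_1,\dots,X_n$ are a *sample from $P$* if, given $P$, they are independent with common law $P$.

## 3. The Bayes Estimator of a $\mathcal G$-Invariant Distribution Function

Let $F$ be the df of $P$, and let $W$ be a finite Borel measure on $\mathbb R^\ell$. The risk of an estimator $\hat F$, averaged over both $P$ and the sample, is

$$
R(\hat F)=\int \mathrm E\,[\hat F(t)-F(t)]^2\,dW(t).
$$

For a Borel set $C$, put $h_C(x)=k^{-1}\sum_{g\in\mathcal G}1_C(gx)$. Ferguson's estimator $\tilde F_n$ and the invariant estimator $\tilde F_{\mathcal G,n}$ are, respectively, the df's of the probability measures

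$$
C\mapsto\frac{aP_0(C)+\sum_{i=1}^n1_C(X_i)}{a+n},
\qquad
C\mapsto\frac{aP_0(C)+\sum_{i=1}^nh_C(X_i)}{a+n}. \tag{3.1}
$$

**THEOREM 3.1** (Dalal, 1979; HH). *The estimator $\tilde F_{\mathcal G,n}$ minimizes $R$.*

PROOF. Fix $t$, and put $C_0=(-\infty,t]$ and $T=\tilde F_{\mathcal G,n}(t)$. Conditional means minimize squared error, so it suffices to prove $T=\mathrm E[P(C_0)\mid X_1,\dots,X_n]$. Equivalently, for all Borel sets $C_1,\dots,C_n$,

$$
\mathrm E\Big[(P(C_0)-T)\prod_{i=1}^n1_{C_i}(X_i)\Big]=0. \tag{3.2}
$$

Replacing any one $X_i$ by $gX_i$ changes neither $T$ nor the joint law of $P$ and the sample. Hence each $1_{C_i}$ in (3.2) may be replaced by $h_{C_i}$.

The joint level sets of $h_{C_0},\dots,h_{C_n}$ form a finite invariant partition $(B_j)$. Condition on which cell contains each $X_i$, and let $n_j$ be the cell counts. By Bayes' formula, $(P(B_j))_j$ is then Dirichlet with parameter $(\alpha(B_j)+n_j)_j$. By invariance, $P(C_0)=\int h_{C_0}\,dP$ and $\alpha(C_0)=\int h_{C_0}\,d\alpha$, so the conditional mean of $P(C_0)$ is $T$. The cells determine $\prod_i h_{C_i}(X_i)$, and (3.2) follows. ∎

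## 4. Risk Comparison for a Symmetric Distribution

Now let $\ell=1$, and let $\mathcal G$ consist of the identity and the reflection $g(x)=2\mu-x$. Then $\tilde F_{\mathcal G,n}$ is Dalal's estimator, written $\tilde F_{\mu,n}$. Define

$$
q(t)=\min\{F_0(t),\,1-F_0(t)\},\qquad I=\int q\,dW,\qquad J=\int q(1-2q)\,dW,
$$

so that $0\le J\le I<\infty$.

**THEOREM 4.1.** *For every finite measure $W$ and every $n\ge0$,*

$$
R(\tilde F_{\mu,n})=\frac{aJ}{2(a+1)(a+n)},
\qquad
R(\tilde F_n)=R(\tilde F_{\mu,n})+\frac{nI}{2(a+n)^2}. \tag{4.1}
$$

PROOF. Fix $t$. Let $A=(-\infty,t]$ if $t<\mu$, and $A=(t,\infty)$ if $t\ge\mu$. Then $A$ and $gA$ are disjoint, and $P_0(A)=q(t)$, which we abbreviate to $q$. Put $\theta=P(A)$ and $v=\operatorname{Var}\theta$. The set $B=A\cup gA$ is invariant and $P(B)=2\theta$, so (2.1) gives

$$
\mathrm E\,\theta=q,\qquad (a+1)v=\tfrac12q-q^2. \tag{4.2}
$$

Since $F(t)$ is $\theta$ or $1-\theta$, (3.1) shows that the error of either estimator at $t$ is, up to sign,

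$$
\frac1{a+n}\Big[a(q-\theta)+\sum_{i=1}^n(Y_i-\theta)\Big].
$$

Here $Y_i=1_A(X_i)$ for Ferguson's estimator and $Y_i=\frac12 1_B(X_i)$ for Dalal's. Thus $Y_i^2=cY_i$, with $c=1$ and $c=\frac12$ respectively.

Given $P$, the $Y_i$ are independent with mean $\theta$. The $n+1$ terms in the bracket are therefore orthogonal. The first has second moment $a^2v$, and by (4.2) each of the others has second moment

$$
\mathrm E(c\theta-\theta^2)=cq-q^2-v=av+(c-\tfrac12)q.
$$

The mean squared error at $t$ is consequently

$$
\frac{a^2v+nav+n(c-\frac12)q}{(a+n)^2}
=\frac{a\,q(1-2q)}{2(a+1)(a+n)}+\frac{n(c-\frac12)q}{(a+n)^2}.
$$

Integrating with respect to $W$, with $c=\frac12$ and with $c=1$, gives (4.1). ∎

By (4.1), the ratio $E^n_{\alpha,W}=R(\tilde F_n)/R(\tilde F_{\mu,n})$ is defined exactly when $J>0$.

**THEOREM 4.2.** *Let $W$ be any finite measure with $J>0$. Then, with $F_0$ and $W/W(\mathbb R)$ held fixed,*

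(i) *$E^n_{\alpha,W}>1$ for $n\ge1$, and $E^0_{\alpha,W}=1$;*

(ii) *for each $n$, $E^n_{\alpha,W}\to1$ as $a=\alpha(\mathbb R)\to\infty$;*

(iii) *for each $a$, $E^n_{\alpha,W}$ increases to $1+D_{\alpha,W}$ as $n\to\infty$, where*

$$
D_{\alpha,W}=\frac{(a+1)\,I}{a\,J}.
$$

PROOF. Division in (4.1) gives

$$
E^n_{\alpha,W}=1+\frac{n}{a+n}\cdot\frac{a+1}{a}\cdot\frac IJ. \tag{4.3}
$$

The factor $I/J$ is positive and depends only on $F_0$ and $W/W(\mathbb R)$. All three assertions follow. ∎

**REMARK 4.3.** HH take $W$ to be symmetric and nondegenerate, with support inside that of $\alpha$. Under this support condition, $J>0$ unless $W$ is concentrated on at most four points. Indeed, $q(1-2q)$ vanishes only where $F_0$ equals $0$, $\frac12$ or $1$, and on the support of $\alpha$ these values are taken at most once, twice and once respectively.

The exception can occur. If $\alpha$ is uniform on $[-1,1]$ and $W$ has unit masses at $\pm1$, both risks are zero. When $J=0$ the ratio is undefined, but Theorem 4.1 still gives both risks.

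**EXAMPLE 4.4.** Suppose that $W$ is symmetric and has no atoms, and that $J>0$. Since $q(t)=q(2\mu-t)$ outside a countable set,

$$
D_{\alpha,W}=\frac{(a+1)\int_{-\infty}^{\mu}F_0\,dW}{a\int_{-\infty}^{\mu}F_0(1-2F_0)\,dW}. \tag{4.4}
$$

The constant in HH's Theorem 4.2(iii) has the denominator $2a\int_{-\infty}^{\mu}F_0(1-F_0)\,dW$ instead.

For a concrete comparison, take $F_0$ continuous and $W=\alpha$, as in their Example 4.5. Under $P_0$ the variable $q$ is uniform on $[0,\frac12]$. Hence $I=a/4$, $J=a/12$, and

$$
E^n_{\alpha,W}=1+\frac{3n(a+1)}{a(a+n)},\qquad D_{\alpha,W}=\frac{3(a+1)}a.
$$

HH's theorem gives $3(a+1)/(4a)$ for this constant, and their example gives $3(a+1)/[4(a+3)]$. Both understate the gain from using symmetry. Table 4.1 lists some correct values of the ratio.

**TABLE 4.1.** *Values of $E^n_{\alpha,W}$ for continuous $F_0$ and $W=\alpha$.*

| | $n=1$ | $n=5$ | $n=25$ | $n\to\infty$ |
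|---|---|---|---|---|
| $a=1$ | 4.00 | 6.00 | 6.77 | 7.00 |
| $a=5$ | 1.60 | 2.80 | 4.00 | 4.60 |
| $a=25$ | 1.12 | 1.52 | 2.56 | 4.12 |

One source of the discrepancy can be checked without Theorem 4.1. For the posterior second moment of $F(t)$, HH's Lemma 4.1 uses $m(m\beta+1)/(\beta+1)$, where $m$ is the posterior mean and $\beta=a+n$. This expression belongs to the ordinary Dirichlet process. Under the symmetric prior with $\alpha(\{\mu\})=0$, we have $F(\mu)=\frac12$ almost surely. Its second moment is therefore $\frac14$, whereas that expression gives $(\beta+2)/[4(\beta+1)]$.

## REFERENCES

Bühlmann, H. (1967). Experience rating and credibility. *ASTIN Bull.* **4**, 199–207.

Dalal, S. R. (1979). Dirichlet invariant processes and applications to nonparametric estimation of symmetric distribution functions. *Stochastic Process. Appl.* **9**, 99–107.

Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1**, 209–230.

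Goldstein, M. (1975). A note on some Bayesian nonparametric estimates. *Ann. Statist.* **3**, 736–740.

Hannum, R. (1979). As cited in Hannum and Hollander (1981).

Hannum, R. and Hollander, M. (1981). Robustness of Ferguson's Bayes estimator of a distribution function. Statistics Report M595, Florida State University.

Hannum, R. and Hollander, M. (1983). Robustness of Ferguson's Bayes estimator of a distribution function. *Ann. Statist.* **11**, 632–639.

Jewell, W. S. (1974). The credible distribution. *ASTIN Bull.* **7**, 237–269.

Korwar, R. M. and Hollander, M. (1976). Empirical Bayes estimation of a distribution function. *Ann. Statist.* **4**, 581–588.

Schuster, E. F. (1973). On the goodness-of-fit problem for continuous symmetric distributions. *J. Amer. Statist. Assoc.* **68**, 713–715.
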